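# Complexity analysis of warm starts for weighted linear complementarity problems: a radius of convergence independent of the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the solution of an $n$-dimensional weighted linear complementarity problem with positive weights must be known before it can be computed in polynomial time. For every $P_0$-matrix, we show that a thresholded Newton method converges from any positive point within logarithmic $\ell_1$-distance $1/100$ of the solution. This radius does not depend on the handicap, the weights or the dimension. For $P_*(\kappa)$-matrices, the number of iterations is only logarithmic in $\kappa$. If every coordinate is known within a factor $\exp(r)$, a second algorithm runs in time $\exp(O(nr))$ times a polynomial. Conversely, for each fixed $\alpha>0$, the general $P$-matrix linear complementarity problem reduces to the case $r=n^{-1+\alpha}$. Hence the exponent $-1$ is optimal unless that problem is solvable in polynomial time.

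2020 *Mathematics Subject Classification.* Primary: 90C33; Secondary: 90C51, 90C60.

*Key words and phrases.* Weighted linear complementarity problem, handicap, warm start, search direction, polynomial-time complexity.

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for two nonnegative vectors that satisfy an affine relation and whose componentwise product is a prescribed weight vector $\omega$. Such systems appear in the work of Kojima et al. [8]. Potra [10] proposed them as models of equilibrium problems, including Fisher markets. The case $\omega=0$ is the linear complementarity problem (LCP).

Interior-point algorithms (IPAs) have been developed for monotone WLCPs [1, 10] and for sufficient, or $P_*(\kappa)$, WLCPs [11]. Beyond the monotone case, their iteration bounds grow with the handicap $\kappa$, which can be exponential in the dimension [4]. E.-Nagy and Végh [6] replaced $\kappa$ by its best value under row scaling. Ma, Végh and Vladu [9] reduced the dependence from $1+\kappa$ to $\sqrt{1+\kappa}$. A logarithmic dependence would solve the $P$-matrix LCP ($P$-LCP) in polynomial time. This is a long-standing open problem, and it contains discounted turn-based stochastic games [7].

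The handicap also limits the local theory. In their predictor-corrector IPA, Chi, Yang and Chen [2] assume $\omega>0$ and use a neighborhood of size $O(1/(1+\kappa'))$. Here $1+4\kappa'$ is $1+4\kappa$ multiplied by the spread of the weights. When $\omega>0$, the solution is an interior point, so we can measure the relative distance from a starting point to the solution itself. This raises a natural question. *Within what distance of the solution does the handicap stop being an obstacle?* Familiar warm-start estimates, such as those for linear optimization in [13], depend on condition numbers. For full Newton steps no uniform radius exists, even in dimension three (Example 2.2).

The aim of this paper is to determine that distance. We write $d_p(x,y)=\|\log(x/y)\|_p$ and denote the solution by $x^*$. Table 1 compares our results with earlier local results.

TABLE 1. Local results for nonmonotone problems

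| Source | Matrix | Condition on the starting point | Conclusion |
|---|---|---|---|
| [2] | $P_*(\kappa)$ | feasible, scaled residual $O(1/(1+\kappa'))$ | quadratic convergence |
| [9] | $P_*(\kappa)$ | feasible, residual small in a matrix-dependent norm | quadratic convergence to the central path |
| Theorem 3.5 | $P_0$ | $d_1(x^0,x^*)\le 1/100$ | linear, then quadratic convergence |
| Corollary 3.7 | $P_0$ | $d_\infty(x^0,x^*)\le r$ | time $\exp(O(nr))$ times a polynomial |
| Corollary 4.4 | $P$ | $d_\infty(x^0,x^*)\le n^{-1+\alpha}$ | at least as hard as $P$-LCP |

Our contributions, all for positive weights, are the following.

1. We give a search direction whose region of convergence contains a ball of fixed radius for every $P_0$-matrix. For $P_*(\kappa)$-matrices it reaches accuracy $\varepsilon$ in $O(\log(n(1+\kappa'))+\log\log(1/\varepsilon))$ iterations.
2. For rational $P_0$-WLCPs, a start with $d_\infty(x^0,x^*)=O(\log n/n)$ gives polynomial time.
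3. Every $P$-LCP reduces to a $P$-matrix WLCP with unit weights and a feasible start satisfying $d_\infty(x^0,x^*)\le n^{-1+\alpha}$. Unless $P$-LCP is polynomially solvable, the critical radius in $d_p$ is therefore $n^{1/p-1+o(1)}$ for every $p\in[1,\infty]$.
4. Given a bound $\kappa$ on the handicap, the weighted central path can be followed in a number of steps proportional to one plus its $d_1$-length, up to a factor polylogarithmic in $n$ and $\kappa'$.

The closest earlier work is [9], which brought Rump's cycle inequality [12] into the analysis of IPAs. From [9] we take the modified Newton system and the scaling by maximum path products. Lemmas 3.1 and 3.2 are versions of the size and stability estimates for that scaling, proved here in the form we need. In [9] the scaling is used only in the analysis. We compute it and use it to shorten the Newton step coordinate by coordinate. The observation that soft thresholding never overshoots is familiar from statistics [5].

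Section 2 presents the basic algorithm. Section 3 analyzes it and extends it to larger distances. Section 4 contains the reduction from $P$-LCP, and Section 5 concludes.

Products, quotients, absolute values, inequalities and scalar functions of vectors are componentwise. We write $e$ for the all-ones vector, $e_i$ for a unit vector, $X=\operatorname{diag}(x)$ and $W=\operatorname{diag}(\omega)$.

## 2. A warm-start algorithm for $P_0$-WLCP

### 2.1. The problem and its solution

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega>0$, we consider

$$
s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0. \tag{1}
$$

A matrix is a $P$-matrix if its principal minors are positive, and a $P_0$-matrix if they are nonnegative. It is a $P_*(\kappa)$-matrix if

$$
z^{\mathrm T}Mz\ge-4\kappa\sum_{i}\max\{z_i(Mz)_i,0\}\qquad\text{for all }z\in\mathbb R^n .
$$

We use the following standard facts [3, 8]. Every $P$-matrix is $P_*(\kappa)$ for some $\kappa$, and every $P_*(\kappa)$-matrix is $P_0$. A matrix $M$ is $P_0$ if and only if $M+D$ is nonsingular for every positive diagonal $D$. In that case $M+D$ is a $P$-matrix and $\det(M+D)\ge\det D$. Positive row and column scalings preserve the class $P_0$.

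Throughout Sections 2 and 3, $M$ is a $P_0$-matrix. Two solutions $x,x'$ of (1) satisfy $(M+\operatorname{diag}(\omega/(xx')))(x-x')=0$, so there is at most one solution $x^*$. Any hypothesis on the distance to $x^*$ includes its existence.

An *$\varepsilon$-solution* is a vector $x>0$ with $d_1(x,x^*)\le\varepsilon$. We always take $0<\varepsilon\le1/100$.

### 2.2. The search direction and proximity

Let $x>0$ and $s=Mx+q$. We do not require $s\ge0$. Define

$$
\overline M=W^{-1}XMX,\qquad H=(I+\overline M)^{-1},\qquad b=H\Big(e-\frac{xs}{\omega}\Big). \tag{2}
$$

Then $xb$ is the Newton step for the equation $Mx+q=\omega/x$.

For $u>-e$, the point $x(e+u)$ solves (1) exactly when $xs/\omega+\overline Mu=e/(e+u)$. Equivalently,

$$
u=b+Hg(u),\qquad\text{where } g(t)=\frac{t^2}{1+t}. \tag{3}
$$

If $M$ is $P_*(\kappa)$, then by the definition $\overline M$ is $P_*(\kappa')$ with

$$
1+4\kappa'=(1+4\kappa)\frac{\max\omega}{\min\omega}. \tag{4}
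$$

The entries of $H$ can be arbitrarily large, but their products around cycles cannot.

**Lemma 2.1** (Rump [12, Theorem 5.5]). *Let $A$ be a real square matrix and $r>0$. Suppose that $I-A\Theta$ is nonsingular for every real diagonal $\Theta$ with all $|\Theta_{ii}|<1/r$. Then, for distinct indices $i_1,\dots,i_\ell$,*

$$
|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_\ell i_1}|\le\big((3+2\sqrt2)\,r\big)^\ell\le(6r)^\ell .
$$

Rump states the bound in terms of the sign-real spectral radius of $A$, which is at most $r$ under our hypothesis. The lemma applies to $H$ with $r=1$, because $I-H\Theta=H(\overline M+I-\Theta)$.

Give the arc $(i,j)$ the *gain* $|H_{ij}|/12$. The gain of a walk is the product of its arc gains, and the empty walk has gain $1$. Since closed walks decompose into cycles,

$$
\text{a closed walk with }\ell\text{ arcs has gain at most }2^{-\ell}. \tag{5}
$$

Let $\Gamma_{ij}$ be the largest gain of a walk from $i$ to $j$. By (5), it is attained on a simple path, and the Floyd–Warshall algorithm computes the *gain matrix* $\Gamma$ in $O(n^3)$ operations. We have

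$$
\Gamma_{ii}=1,\qquad \Gamma_{ij}\Gamma_{jk}\le\Gamma_{ik},\qquad |H_{ij}|\le12\,\Gamma_{ij}.
$$

Put $\gamma=\max_{i,j}\Gamma_{ij}$, and define the *envelope* of a vector $z$ by

$$
\mathcal E(z)_i=\max_j\Gamma_{ij}|z_j| .
$$

The map $\mathcal E$ is subadditive, positively homogeneous and monotone in $|z|$. Moreover, for all vectors $y$ and $z$,

$$
|z|\le\mathcal E(z)=\mathcal E(\mathcal E(z)),\qquad |H(yz)|\le12\,\|y\|_1\,\mathcal E(z). \tag{6}
$$

We write $\Gamma(x)$, $\gamma(x)$ and $\mathcal E_x$ when the point matters. The proximity measure $\delta$ and the threshold $\theta$ are given by

$$
\pi=\mathcal E(b),\qquad \delta(x)=\|\pi\|_1,\qquad \theta=\min\{1/7,\ 16\,\delta(x)\}. \tag{7}
$$

The scaled search direction is

$$
h=\operatorname{sign}(b)\max\{|b|-\theta\pi,\ 0\}. \tag{8}
$$

Thus a coordinate moves only by the part of its Newton step that exceeds an error estimate.

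### 2.3. The new algorithm

The method does not need to know $\kappa$. Each iteration takes $O(n^3)$ arithmetic operations.

> **Algorithm 1. Thresholded Newton method**
>
> **Input:** $M$, $q$, $\omega>0$, a point $x^0>0$ and an accuracy $\varepsilon$.
>
> Set $x:=x^0$.
>
> **while** $\delta(x)>\varepsilon/3$ **do**
>
> &emsp;compute $h$ from (2), (7) and (8);
>
> &emsp;set $x:=x(e+h)$. (Corrector step)
>
> **return** $x$.

Since $xs-\omega=-W(I+\overline M)b$ and $\|b\|_1\le\delta(x)$, the stopping test also controls the usual residual. The next example shows why the threshold is needed.

**Example 2.2.** Let

$$
M=\begin{pmatrix}1&0&0\\0&2&0\\-K&K&1\end{pmatrix},\qquad q=(0,-1,0)^{\mathrm T},\qquad \omega=e .
$$

Then $M$ is a $P$-matrix and $x^*=s^*=e$. For $\xi>1$, the point $x=(\xi,\xi,1)^{\mathrm T}$ is strictly feasible, with $s=(\xi,2\xi-1,1)^{\mathrm T}$. The classical Newton system $s\Delta x+xM\Delta x=\omega-xs$ and formula (2) give, respectively,

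$$
\Delta x_3=-\frac{K(\xi-1)^2}{4\xi(4\xi-1)},\qquad b_3=-\frac{K\xi^2(\xi-1)^2}{2(1+\xi^2)(1+2\xi^2)} .
$$

However close $\xi$ is to $1$, both full steps leave the positive orthant when $K$ is large.

## 3. Analysis of the algorithm

### 3.1. Some technical results

We first bound the gains.

**Lemma 3.1.** *For every $x>0$,*

$$
\gamma(x)\le144\Big(2n\big(2+\max_{i,j}|\overline M_{ij}|\big)\Big)^n .
$$

*If $M$ is $P_*(\kappa)$, then also $\|H\|_2\le\sqrt{1+2\kappa'}$ and $\gamma(x)\le288\sqrt{1+2\kappa'}$.*

*Proof.* Let $K\ge1$ bound the absolute values of the entries of $(\overline M+D)^{-1}$ for all diagonal $D$ with diagonal entries in $[1/2,3/2]$. We claim that $\gamma\le144K$.

Fix $i\ne j$ and set

$$
A=\begin{pmatrix}H&e_j\\K^{-1}e_i^{\mathrm T}&0\end{pmatrix}.
$$

Let $\Theta'=\operatorname{diag}(\Theta,\theta_0)$ be diagonal with entries in $[-1/2,1/2]$. We have

$$
\Theta(I-H\Theta)^{-1}=\Theta+\Theta(\overline M+I-\Theta)^{-1}\Theta ,
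$$

so the $(i,j)$ entry $\tau$ of this matrix satisfies $|\tau|\le K/4$. Consequently,

$$
\det(I-A\Theta')=\det(I-H\Theta)\,(1-\theta_0\tau/K)\ne0 .
$$

Hence Lemma 2.1 applies to $A$ with $r=2$. A simple path from $i$ to $j$ with $\ell$ arcs closes to a cycle through the new index. The product of its entries is therefore at most $12^{\ell+2}K$ in absolute value. This proves the claim.

The first bound now follows from Cramer's rule and $\det(\overline M+D)\ge2^{-n}$.

For the others, let $N$ be a $P_*(\kappa')$-matrix and $z=v+Nv$. Since $v_i(Nv)_i\le z_i^2/4$, we have $v^{\mathrm T}Nv\ge-\kappa'\|z\|_2^2$. Thus

$$
\|v\|_2^2\le\|z\|_2^2-2v^{\mathrm T}Nv\le(1+2\kappa')\|z\|_2^2 .
$$

Taking $N=\overline M$ bounds $\|H\|_2$. Taking $N=D^{-1/2}\overline MD^{-1/2}$ shows that $K=2\sqrt{1+2\kappa'}$ is admissible. □

Although the gains may be large, their relative change is controlled by the $\ell_1$-norm alone.

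**Lemma 3.2.** *Let $N$ be a $P_0$-matrix and $D=\operatorname{diag}(d)$ with $d>0$. Let $\Gamma$ and $\Gamma'$ be the gain matrices of $(I+N)^{-1}$ and $(I+DN)^{-1}$. Then*

$$
\Gamma'\le\exp(54\|\log d\|_1)\,\Gamma .
$$

*Consequently, $\Gamma(x')\le\exp(109\,d_1(x,x'))\,\Gamma(x)$ for all $x,x'>0$.*

*Proof.* It suffices to scale one row. Multiply row $k$ of $N$ by $\exp(-t)$, and let $H(t)$ be the resulting inverse. Differentiation gives $\dot H=He_ke_k^{\mathrm T}(I-H)$. Hence every nonzero arc gain $w_{ij}=|H_{ij}|/12$ satisfies

$$
|\dot w_{ij}|\le w_{ij}\mathbf 1_{\{j=k\}}+12\,w_{ik}w_{kj}.
$$

Fix $i\ne j$. The function $\Gamma_{ij}(t)$ is locally Lipschitz. Consider a point where it is positive and differentiable, and let $i=i_0,\dots,i_\ell=j$ be an optimal simple path there. The gain of this path has the same derivative as $\Gamma_{ij}$. The path enters $k$ at most once, so

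$$
\Big|\frac{d}{dt}\log\Gamma_{ij}\Big|\le1+12\sum_{a=1}^{\ell}\lambda_a,\qquad \lambda_a=\frac{w_{i_{a-1}k}\,w_{ki_a}}{w_{i_{a-1}i_a}} . \tag{9}
$$

Optimality gives $\lambda_a\le1$. For $a<c$, let $Q>0$ be the gain of the subpath from $i_a$ to $i_{c-1}$. Optimality and (5) give, respectively,

$$
w_{i_{a-1}k}\,w_{ki_c}\le w_{i_{a-1}i_a}\,Q\,w_{i_{c-1}i_c},\qquad w_{ki_a}\,Q\,w_{i_{c-1}k}\le2^{-(c-a+1)} .
$$

Multiplying these inequalities yields $\lambda_a\lambda_c\le2^{-(c-a+1)}$.

Let $a^*$ maximize $\lambda_a$. Then $\lambda_a\le2^{-(|a-a^*|+1)/2}$ for $a\ne a^*$, and therefore $\sum_a\lambda_a\le3+\sqrt2$. The right-hand side of (9) is thus less than $54$. In particular, $\Gamma_{ij}(t)$ is either identically zero or everywhere positive. Integration proves the first assertion.

For the second, put $z=x'/x$ and $Z=\operatorname{diag}(z)$. Then

$$
H(x')=Z^{-1}\big(I+Z^2\overline M(x)\big)^{-1}Z .
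$$

The row scaling contributes a factor of at most $\exp(108\,d_1(x,x'))$. The similarity multiplies the $(i,j)$ gain by $z_j/z_i\le\exp(d_1(x,x'))$. □

### 3.2. The corrector step

A small value of $\delta$ certifies closeness to the solution, with no prior assumption on $x$.

**Lemma 3.3.** *If $x>0$ and $\delta(x)\le1/100$, then (1) has a solution and $d_1(x,x^*)\le3\,\delta(x)$.*

*Proof.* Let $|u|\le2\pi$. Then $\|u\|_1\le1/50$ and $\|u/(e+u)\|_1\le1/49$. By (6),

$$
|b+Hg(u)|\le\pi+\frac{12}{49}\cdot2\pi\le2\pi .
$$

Brouwer's theorem gives a solution $u$ of (3) in this box. It satisfies $\|\log(e+u)\|_1\le\frac{50}{49}\cdot2\,\delta(x)\le3\,\delta(x)$. □

To measure progress, define

$$
\Phi(x)=\exp\big(110\,d_1(x,x^*)\big)\,\big\|\mathcal E_x(x^*/x-e)\big\|_1 .
$$

Note that $d_1(x,x^*)\le\Phi(x)$.

**Lemma 3.4.** *Suppose that $d_1(x,x^*)\le1/100$, and let $x^+=x(e+h)$. Then each $x_i^+$ lies between $x_i$ and $x_i^*$. Moreover,*

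$$
\delta(x)\le\tfrac98\,\Phi(x),\qquad \Phi(x^+)\le\min\{\tfrac13,\ 41\,\Phi(x)\}\,\Phi(x).
$$

*Proof.* Put $u=x^*/x-e$, $y=u/(e+u)$ and $\sigma=12\|y\|_1$. Then

$$
\sigma\le12\big(\exp(1/100)-1\big)\le1/8 .
$$

Since $g(u)=yu$, relations (3) and (6) give $|u-b|\le\sigma\mathcal E_x(u)$. Taking envelopes, we obtain

$$
(1-\sigma)\,\mathcal E_x(u)\le\pi\le(1+\sigma)\,\mathcal E_x(u). \tag{10}
$$

This proves the bound on $\delta(x)$. It also gives $\|u\|_1\le\frac87\delta(x)$, whence

$$
\frac{\sigma}{1-\sigma}\le\min\Big\{\frac17,\ \frac87\cdot12\exp(1/100)\cdot\frac87\,\delta(x)\Big\}\le\theta .
$$

Therefore $u_i$ belongs to the interval $[b_i-\theta\pi_i,\ b_i+\theta\pi_i]$.

By (8), $h_i$ is the point of this interval nearest to zero. Thus $h_i$ lies between $0$ and $u_i$, and $|u-h|\le2\theta\pi$. This proves the first assertion. With $\Delta=d_1(x,x^+)$, it follows that

$$
d_1(x^+,x^*)=d_1(x,x^*)-\Delta . \tag{11}
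$$

The new relative error is $u^+=(u-h)/(e+h)$. By (10),

$$
|u^+|\le\tfrac94\,\theta\exp(\Delta)\,\mathcal E_x(u).
$$

Lemma 3.2 and the idempotence of $\mathcal E_x$ now give

$$
\mathcal E_{x^+}(u^+)\le\tfrac94\,\theta\exp(110\Delta)\,\mathcal E_x(u).
$$

Together with (11), this yields $\Phi(x^+)\le\frac94\theta\,\Phi(x)$. It remains to use $\theta\le1/7$ and $\theta\le16\,\delta(x)\le18\,\Phi(x)$. □

### 3.3. Iteration bound near the solution

**Theorem 3.5.** *Let $M$ be a $P_0$-matrix, $\omega>0$ and $d_1(x^0,x^*)\le1/100$. Then Algorithm 1 returns an $\varepsilon$-solution after at most*

$$
\big\lceil\log_3(n\gamma(x^0))\big\rceil+\big\lceil\log_2\log_2(1/\varepsilon)\big\rceil+1
$$

*iterations, and every coordinate moves monotonically towards its value in $x^*$. If $M$ is $P_*(\kappa)$ and $\kappa'$ is given by (4), the number of iterations is*

$$
O\big(\log(n(1+\kappa'))+\log\log(1/\varepsilon)\big).
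$$

*Proof.* By (11), Lemma 3.4 applies at every iteration. Initially,

$$
\Phi(x^0)\le\exp(1.1)\big(\exp(0.01)-1\big)\,n\gamma(x^0)\le n\gamma(x^0)/30 .
$$

After $\lceil\log_3(n\gamma(x^0))\rceil+1$ iterations we have $41\Phi\le1/2$. After $j$ further iterations we have $41\Phi\le2^{-2^j}$. Once $2^{-2^j}\le\varepsilon$, the stopping test holds.

Lemma 3.3 shows that the output is an $\varepsilon$-solution. Lemma 3.1 gives the last bound. □

### 3.4. Larger distances

Farther from the solution, we first enlarge each weight according to its gains and then shrink the weights back.

**Theorem 3.6.** *Let $M$ be a $P_0$-matrix and $\omega>0$. Suppose that we are given $x^0>0$ and numbers $\rho_i\ge1$ with $\rho_i^{-1}\le x_i^*/x_i^0\le\rho_i$. Put*

$$
R=\prod_i\rho_i,\qquad \gamma=\gamma(x^0),\qquad c_0=1+\|e-x^0s^0/\omega\|_\infty ,
$$

*where $s^0=Mx^0+q$. Then a point $x$ with $d_1(x,x^*)\le1/100$ can be found in*

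$$
O\big(n^2R^{225}\log(2nR\gamma c_0)\big)
$$

*Newton steps.*

*Proof.* All scaled quantities are taken at $x^0$. Let $a=\mathcal E(e)$ and $\|z\|_a=\max_i|z_i|/a_i$. Then $1\le a_i\le\gamma$ and $\Gamma_{ij}a_j\le a_i$.

Let $g_i$ agree with $g$ on $[\rho_i^{-1}-1,\ \rho_i-1]$, and continue it along its tangents outside this interval. Direct calculation gives

$$
1-g'(z)=\frac1{(1+z)^2},\qquad g''(z)=\frac2{(1+z)^3},\qquad g(z)-zg'(z)=-\frac{z^2}{(1+z)^2}.
$$

Hence $g_i'$ is $2R^3$-Lipschitz, and for all real $z$,

$$
\rho_i^{-2}\le1-g_i'(z)\le\rho_i^2,\qquad |g_i(z)-zg_i'(z)|\le R^2 . \tag{12}
$$

For $t\ge0$, put $\lambda=e+ta$ and define

$$
F_t(u)=(I+\overline M)u+\frac{x^0s^0}{\omega}-e-\big(\lambda_i\,g_i(u_i/\lambda_i)\big)_{i=1}^n .
$$

Where no tangent is used, $F_t(u)=0$ is a shifted WLCP with weights $\lambda_i^2$. By (3), the vector $u^*=x^*/x^0-e$ satisfies $F_0(u^*)=0$.

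Every Jacobian of $F_t$ has the form $\overline M+D$, with $D$ diagonal and $\rho_i^{-2}\le D_{ii}\le\rho_i^2$. So does every average of such Jacobians. Since $(\overline M+D)^{-1}=(I+D^{-1}\overline M)^{-1}D^{-1}$, Lemma 3.2 bounds the absolute value of its $(i,j)$ entry by $12R^{110}\Gamma_{ij}$. Thus

$$
\|(\overline M+D)^{-1}\|_a\le\chi:=12nR^{110}. \tag{13}
$$

Differentiating in $t$ and using (12), we obtain

$$
\|F_t(u)-F_{t'}(u)\|_a\le R^2|t-t'| . \tag{14}
$$

For $t>0$, let $u^+$ result from one Newton step for $F_t$ at $u$. The Taylor remainder in coordinate $i$ is at most $R^3(u_i^+-u_i)^2/(ta_i)$. Hence

$$
\|F_t(u^+)\|_a\le\frac{R^3\chi^2}{t}\,\|F_t(u)\|_a^2 . \tag{15}
$$

Set $\beta=1/(16R^3\chi^2)$ and $\vartheta=\beta/(2R^2)$. Start from $u=0$ and $t=c_0/\beta$. In each iteration, replace $t$ by $t^+=(1-\vartheta)t$ and take one Newton step for $F_{t^+}$.

We claim that $\|F_t(u)\|_a\le\beta t$ throughout. This holds initially. If it holds before an iteration, then (14) gives

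$$
\|F_{t^+}(u)\|_a\le\tfrac32\beta t\le2\beta t^+ ,
$$

and (15) gives $\|F_{t^+}(u^+)\|_a\le\beta t^+/4$.

By (14), we have $\|F_0(u)\|_a\le2R^2t$. Then (13) gives $\|u-u^*\|_a\le2\chi R^2t$, so

$$
\sum_i\frac{|u_i-u_i^*|}{1+u_i^*}\le2n\gamma\chi R^3\,t .
$$

Stop when the right-hand side is at most $1/200$. Then $x=x^0(e+u)$ is positive and $d_1(x,x^*)\le1/100$. The iteration bound follows from $1/\vartheta=O(n^2R^{225})$. □

**Corollary 3.7.** *Consider rational $P_0$-WLCPs with $\omega>0$ and a rational point $x^0>0$. Below, "polynomial" refers to the input length and $\log(1/\varepsilon)$.*

*(a) If $d_p(x^0,x^*)\le n^{1/p-1}/100$ for some $p\in[1,\infty]$, an $\varepsilon$-solution can be computed in polynomial time.*

*(b) If $d_\infty(x^0,x^*)\le r$ for a given $r>0$, it can be computed in time $\exp(O(nr))$ times a polynomial. This is polynomial when $r=O(\log n/n)$.*

*Proof.* For (a), Hölder's inequality gives $d_1(x^0,x^*)\le1/100$. For (b), apply Theorem 3.6 with rational $\rho_i\in[\exp(r),\exp(2r)]$, and then run Algorithm 1. By Lemma 3.1, $\log\gamma$ is polynomially bounded. It remains to control the lengths of the numbers.

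In Algorithm 1, round $x^+/x^0$ to multiples of $2^{-J}$ in the direction of $x/x^0$. The new point still lies between $x$ and $x^*$, and the bound on $|u-h|$ grows by at most $2^{1-J}e$. The proof of Lemma 3.4 then gives

$$
\Phi(x^+)\le\Phi(x)/3+O\big(n\gamma(x^0)2^{-J}\big).
$$

Since $d_1\le\Phi$, it suffices to use $O(\log(n\gamma(x^0)/\varepsilon))$ bits and iterations.

In Theorem 3.6, each Newton step leaves a margin of $3\beta t/4$ in the invariant. The map $F_t$ is $(\|\overline M\|_\infty+R^2)$-Lipschitz in the maximum norm. Hence rounding $u$ to a number of bits polynomial in the input length and $\log R$ preserves the invariant. □

### 3.5. Following the central path

Now let $M$ be $P_*(\kappa)$ and let $(x^0,s^0)$ be strictly feasible. As in [2, 10], put

$$
\omega(t)=(1-t)\omega+t\,x^0s^0,\qquad t\in[0,1].
$$

Problem (1) with weight $\omega(t)$ has a unique solution $x(t)$, which is smooth in $t$ [8, 11].

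Let $\nu$ be the ratio of the largest to the smallest number among the entries of $\omega$ and $x^0s^0$. In this subsection, $1+4\kappa'=(1+4\kappa)\nu$. Let $V$ be the largest integer for which there are $t_0>\dots>t_V$ in $[0,1]$ with

$$
d_1\big(x(t_{j-1}),x(t_j)\big)>1/200\qquad(j=1,\dots,V).
$$

In particular, $V$ is at most $200$ times the $d_1$-length of the path.

**Theorem 3.8.** *Under these assumptions, and given $\kappa$, an $\varepsilon$-solution can be found with*

$$
O\big((V+1)\log^2(2n(1+\kappa'))+\log\log(1/\varepsilon)\big)
$$

*corrector steps. The value of $V$ need not be known.*

*Proof.* Differentiation gives $\dot x/x=H(\dot\omega/\omega(t))$. By Lemma 3.1,

$$
\|\dot x/x\|_1\le n\nu\sqrt{1+2\kappa'}\le S:=\lceil n(1+4\kappa')^2\rceil .
$$

Restrict $t$ to the grid of mesh $\eta=1/(400S)$. Starting from $t=1$, we maintain a point $x$ with $d_1(x,x(t))\le1/400$.

To test a grid point $t'$, run Algorithm 1 from $x$ with weight $\omega(t')$ and accuracy $1/400$. Allow the number of iterations in Theorem 3.5, with $\gamma$ replaced by $288\sqrt{1+2\kappa'}$. Accept $t'$ if the iterates stay positive and the algorithm stops in time.

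If $t'$ is accepted, Lemma 3.3 shows that the output is within $1/400$ of $x(t')$. If $t'$ is rejected, Theorem 3.5 shows that $d_1(x(t),x(t'))>3/400$. In particular, $t$ itself is accepted.

In each round, first test $0$. If it is accepted, finish with Algorithm 1. Otherwise, bisection between $t$ and $0$ uses $O(\log(2S))$ tests to find an accepted $t'$ such that $t'-\eta$ is rejected. Then

$$
d_1(x(t),x(t'))>\frac3{400}-S\eta=\frac1{200},
$$

and we move to $t'$. Hence there are at most $V+1$ rounds. □

## 4. Hardness beyond the critical radius

Let $N\in\mathbb Z^{m\times m}$ be a $P$-matrix and $c\in\mathbb Z^m$, with total encoding length $L$. We seek the unique solution $y^*$ of

$$
y\ge0,\qquad Ny+c\ge0,\qquad y(Ny+c)=0 . \tag{16}
$$

Let $B\ge2$ be an integer of polynomial length that bounds the absolute values of all minors of $[N\ \ c]$. By Cramer's rule, every nonzero entry of $y^*$ lies in $[1/B,B]$.

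We first reduce (16) to a WLCP whose solution is known within a constant factor. We then spread this uncertainty over many coordinates.

### 4.1. A problem with a bounded solution

**Lemma 4.1.** *One can construct in polynomial time a rational $P_0$-WLCP with data $(M_1,q_1)$, order $n_1$ and weight $e$, with the following properties.*

*(a) It has a solution $\bar x^*\in[1/2,2]^{n_1}$.*

*(b) It has a known feasible pair with $e\le\bar x^0\le3e$, $e\le\bar s^0\le5e$ and $\bar x^0\bar s^0\le5e$.*

*(c) From any rational $\bar x$ with $\|\bar x-\bar x^*\|_\infty\le1/(10B^2)$, one can compute $y^*$ in polynomial time.*

*Proof.* Substitute $y=B(e+v)$ and put

$$
f(v)=\frac{BN(e+v)+c}{3mB^2}.
$$

Then $f$ maps $[-1,1]^m$ into itself. The point $v^*=y^*/B-e$ lies in this cube. It satisfies $f(v^*)\ge0$, with $f_i(v^*)=0$ unless $v_i^*=-1$.

The function $\phi(t)=3t/(4-t^2)$ is an odd increasing bijection of $[-1,1]$. For $0\le t<1$,

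$$
\frac{\phi(t)}{1-\phi(t)}=\frac{3}{4+t}\cdot\frac{t}{1-t}\le\frac34\cdot\frac t{1-t}.
$$

Its $T$-fold iterate $\phi_T$ therefore satisfies

$$
(1-|t|)\,|\phi_T(t)|\le(3/4)^T\qquad(|t|\le1). \tag{17}
$$

Brouwer's theorem, applied to $v\mapsto\phi_T^{-1}(-f(v))$, gives a point $\hat v\in[-1,1]^m$ with $f(\hat v)+\phi_T(\hat v)=0$.

We show that $\hat v$ is close to $v^*$. Let $z=\hat v-v^*$. Since $z_if_i(v^*)\ge0$, inequality (17) gives

$$
z_i(Nz)_i\le3mB\,(v_i^*-\hat v_i)\,\phi_T(\hat v_i)\le3mB\,(3/4)^T=:\eta^2 .
$$

Thus, for each $i$, some convex combination of $z_i$ and $(Nz)_i$ has absolute value at most $\eta$. In other words,

$$
\|(I-\Theta+\Theta N)z\|_\infty\le\eta
$$

for a diagonal $\Theta$ with entries in $[0,1]$.

The determinant and the cofactors of $I-\Theta+\Theta N$ are affine in each $\Theta_{ii}$. Evaluating them at $\Theta_{ii}\in\{0,1\}$ shows that the determinant is at least $1$ and that the cofactors are at most $B$ in absolute value. Hence $\|z\|_\infty\le mB\eta$. We choose $T=O(\log(mB))$ so that

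$$
\|\hat v-v^*\|_\infty\le1/(4B^2). \tag{18}
$$

We now encode $\phi_T$ by means of the identity

$$
\phi(t)=\frac34\Big(\frac1{1-t/2}-\frac1{1+t/2}\Big).
$$

The variables of the WLCP are $\xi^j,\zeta^j\in\mathbb R^m$ for $j=1,\dots,T$, so $n_1=2mT$. Write $v^j=2(\xi^j-e)$ for $j\le T$, and $v^{T+1}=-f(v^1)$. Define

$$
\text{slack of }\xi^j:\ \ \zeta^j-\tfrac43v^{j+1},\qquad\qquad \text{slack of }\zeta^j:\ \ 2e-\xi^j .
$$

These are affine functions of the variables, and they determine $M_1$ and $q_1$.

With weight $e$, the product equations read $\zeta^j=e/(e-v^j/2)$ and $v^{j+1}=\phi(v^j)$. Thus $v^1=\hat v$ gives a solution satisfying (a). The choice $\xi^j=e$, $\zeta^j=3e$ satisfies (b).

To check that $M_1$ is $P_0$, take a vector in the kernel of $M_1+D$, where $D$ is positive diagonal. With $D_j$ and $D_j'$ the corresponding blocks of $D$,

$$
\Delta\xi^j=D_j'\Delta\zeta^j,\qquad \tfrac43\Delta v^{j+1}=\Delta\zeta^j+D_j\Delta\xi^j .
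$$

So each $\Delta v^{j+1}$ is obtained from $\Delta v^j$ by a positive diagonal scaling. Since $\Delta v^{T+1}=-N\Delta v^1/(3mB)$, we get $(N+D'')\Delta v^1=0$ for a positive diagonal $D''$. Hence the kernel vector is zero.

Finally, let $\bar x$ be as in (c). By (18), its block $\xi^1$ determines $y^*$ within $1/(5B)+1/(4B)<1/(2B)$ in every coordinate. This identifies the support of $y^*$, and one linear system then gives $y^*$. □

### 4.2. Subdividing a weighted pair

For an integer $k\ge2$, we replace each complementary pair by a chain of $k$ pairs. The new variables are $x^{(1)},\dots,x^{(k)}\in\mathbb R^{n_1}$. With $\bar x=e+k(x^{(1)}-e)$ and $\bar s=M_1\bar x+q_1$, their slacks are

$$
s^{(j)}=2e-x^{(j+1)}\quad(j<k),\qquad s^{(k)}=e+\frac{\bar s-e}{k}. \tag{19}
$$

Denote the data of this problem by $(M_2,q_2)$. The *lift* of a vector $\bar x>0$ is

$$
x^{(j)}=\frac{ke+j(\bar x-e)}{ke+(j-1)(\bar x-e)},\qquad j=1,\dots,k. \tag{20}
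$$

**Lemma 4.2.** *The matrix $M_2$ is $P_0$. The lift of $\bar x>0$ is positive and satisfies*

$$
x^{(j)}s^{(j)}=e\quad(j<k),\qquad x^{(k)}s^{(k)}=e+\frac{\bar x\bar s-e}{(k-1)\bar x+e},
$$

*and*

$$
|\log x_i^{(j)}|\le\frac{\max\{\bar x_i,\ 1/\bar x_i\}-1}{k}.
$$

*Proof.* A kernel vector of $M_2+\operatorname{diag}(D_1,\dots,D_k)$ satisfies $\Delta x^{(j+1)}=D_j\Delta x^{(j)}$ and $(M_1+D_k\cdots D_1)\Delta x^{(1)}=0$. If the $D_j$ are positive diagonal matrices, it is zero. Hence $M_2$ is $P_0$.

Positivity and the product identities follow by substituting (20) into (19).

For the last bound, let $z=\bar x_i-1$. If $z\ge0$, then $0\le x_i^{(j)}-1=z/(k+(j-1)z)\le z/k$. If $z<0$, then $0\le1/x_i^{(j)}-1=|z|/(k+jz)\le|z|/(k\bar x_i)$. □

Each $x_i^{(j)}$ in (20) increases with $\bar x_i$, and $\prod_jx_i^{(j)}=\bar x_i$. So the lift preserves $d_1$ exactly, while it shrinks $d_\infty$ by a factor of order $k$ on compact subsets of the positive orthant. This explains the role of the $\ell_1$-norm in Theorem 3.5.

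### 4.3. The reduction

**Theorem 4.3.** *Given (16) and $k\ge2$, one can construct in time polynomial in $L$ and $k$ a WLCP of order $n=kn_1$, a strictly feasible pair $(x^0,s^0)$ and an accuracy $\varepsilon$ such that:*

*(a) $M$ is a $P$-matrix and $\omega=e$;*

*(b) $\omega\le x^0s^0\le(1+4/k)\,\omega$;*

*(c) $d_\infty(x^0,x^*)\le6/k$ and $d_\infty(s^0,s^*)\le6/k$;*

*(d) any rational $\varepsilon$-solution yields the exact solution of (16) in polynomial time.*

*Here $n_1$ is polynomially bounded in $L$ and does not depend on $k$.*

*Proof.* Let $x^0$ and $\hat x$ be the lifts of $\bar x^0$ and $\bar x^*$. By Lemmas 4.1 and 4.2, $\hat x$ solves the problem $(M_2,q_2)$ with weight $e$. The pair $(x^0,s^0)$ is strictly feasible and satisfies (b). Moreover, $\hat x\in[1/2,2]^n$, $x^0\in[1,3]^n$, and

$$
\|\log\hat x\|_\infty\le1/k,\qquad \|\log x^0\|_\infty\le2/k,\qquad \|\log s^0\|_\infty\le4/k . \tag{21}
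$$

Set $\varepsilon=1/(50kB^2)$. For $0<\mu\le1$, put

$$
M=M_2+\mu I,\qquad q=q_2-\mu x^0 .
$$

Then $M$ is a $P$-matrix, and the slack of $x^0$ is unchanged.

In the new problem, the residual $e-\hat x(M\hat x+q)$ has maximum norm at most $6\mu$. By (6), $\delta(\hat x)\le72n^2\gamma(\hat x)\mu$. Lemma 3.1 bounds $\gamma(\hat x)$, uniformly in $\mu$, by a computable number of polynomial length. We can therefore choose a rational $\mu$ of polynomial length with $\delta(\hat x)\le\varepsilon/3$.

Lemma 3.3 gives $d_1(\hat x,x^*)\le\varepsilon\le1/k$. Together with (21) and $s^*=e/x^*$, this proves (c).

If $x$ is an $\varepsilon$-solution, then $\|x-\hat x\|_\infty\le2(\exp(2\varepsilon)-1)\le5\varepsilon$. Hence $e+k(x^{(1)}-e)$ is within $1/(10B^2)$ of $\bar x^*$. Lemma 4.1(c) now gives (d). □

**Corollary 4.4.** *Fix $\alpha>0$ and $p\in[1,\infty]$. Suppose that $\varepsilon$-solutions of rational $P$-matrix WLCPs with $\omega=e$ can be computed in polynomial time whenever a strictly feasible pair is given with*

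$$
x^0s^0\ge\omega,\qquad \max\{d_p(x^0,x^*),\ d_p(s^0,s^*)\}\le n^{1/p-1+\alpha}.
$$

*Then $P$-LCP is solvable in polynomial time.*

*Proof.* Apply Theorem 4.3 with $k=(6n_1)^{\lceil1/\alpha\rceil}$, which is polynomially bounded in $L$. Then $6/k=6n_1/n\le n^{-1+\alpha}$. Finally, use $d_p\le n^{1/p}d_\infty$. □

## 5. Conclusions

For $P_0$-WLCPs with positive weights, a thresholded Newton method converges on a ball whose $d_1$-radius is an absolute constant. In terms of precision, $\log_2n+O(1)$ correct leading bits in each coordinate suffice to compute any further bits in polynomial time. With only $(1-\alpha)\log_2n$ correct bits, the task is still as hard as the general $P$-LCP.

These results do not decide whether $P$-LCP is polynomially solvable. We have not optimized the constants or tested the algorithms numerically.

Two questions remain open. The first is the complexity for $d_\infty$-radii between $\log n/n$ and $n^{-1+\alpha}$. The second is whether the bound of Theorem 3.6 can be achieved when only the product $R$ is known, without the individual factors $\rho_i$.
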